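# A Data-Dependent Kernel for Set Covering Machines with a Margin

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study agnostic learning of set covering machines and, more generally, of and/or formulas with $k$ leaves whose features are half-spaces or balls. The learner may output any randomized classifier. Its expected error must be within $\epsilon$ of the smallest error at margin $\gamma$ of such a formula. We give a semidefinite program that builds a kernel from unlabeled examples. For half-spaces and every distribution on $\mathbb R^d$, a support vector machine with this kernel succeeds in time polynomial in $(d+1)^{\log(2k/\epsilon)}$ and in the *width* of the distribution. The width is the dimension of the best feature space for smooth functions, at a scale of order $\gamma\epsilon^2/\log^{3/2}(2k/\epsilon)$. That space need only exist: the learner is told nothing about it.

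The width can be exponential, but it is small for broad families of distributions. For isotropic log-concave data the running time is $\exp(\mathrm{poly}(\log(dk),1/\gamma,1/\epsilon))$. With no margin assumption, arbitrary functions of $k$ half-spaces are agnostically learnable under every log-concave density in time $\exp(\mathrm{poly}(k,1/\epsilon,\log d))$. For balls with $n$ given centers in any metric space, and data that are an unknown $L$-Lipschitz image of a Gaussian of any dimension, the time is $\exp(\mathrm{poly}(\log(nk),L/\gamma,1/\epsilon))$.

**Keywords:** Set Covering Machines, Agnostic Learning, Data-dependent Kernels, Semidefinite Programming, Log-concave Distributions.

## 1. Introduction

Marchand and Shawe-Taylor (2002) proposed the set covering machine (SCM), a conjunction or disjunction of data-dependent features, as an alternative to the support vector machine (SVM). Their compression bound shows that a small and accurate machine generalizes once it has been found. It leaves open whether an efficient algorithm can match the best machine when the labels are noisy. They also asked about half-space features, about decision lists, and about choosing the geometry from the data.

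For arbitrary Boolean features, the first question is that of learning conjunctions agnostically. The algorithms of Diakonikolas et al. (2025) and Chen et al. (2025) take time $2^{\tilde O(n^{1/3})}$ for $n$ features. Geometric features allow more, and three kinds of results are closest to ours.

- Under a Gaussian, intersections of $k$ half-spaces can be learned in time $d^{O(\log k/\epsilon^4)}$ (Klivans et al., 2008). Chandrasekaran et al. (2026) obtain comparable bounds for high-temperature Ising models.
- Under a general log-concave density, Kane et al. (2013) learn functions of $k$ half-spaces with polynomials whose degree is exponential in $1/\epsilon$ and worse in $k$.
- With a margin, Chandrasekaran et al. (2024) obtain an exponent polynomial in $k$ for subgaussian data. For intersections on bounded data their exponent is polylogarithmic in $k$, but polynomial in the ratio of radius to margin. Isotropic data have radius about $\sqrt d$.

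These results rest on polynomial regression, and polynomials can be poor features. Even for the two-sided exponential density on the line, they approximate Lipschitz functions only at a rate inversely logarithmic in the degree (Lubinsky, 2007; see also Bizeul and Klartag, 2025). Feldman and Kothari (2015) design a better basis for symmetric distributions. Kanade and Mossel (2015) use the eigenfunctions of a given Markov chain.

We show that the basis does not have to be known. If *some* space of dimension $R$ approximates the smooth functions under the input distribution, then a single semidefinite program finds a kernel that serves all small formulas of half-spaces with a margin. Its cost is polynomial in $R$ and $(d+1)^{\log(2k/\epsilon)}$ (Theorem 11). The unknown space need not have a short description.

To our knowledge, this gives the first agnostic algorithm for all isotropic log-concave distributions that is quasi-polynomial in both $d$ and $k$ at a fixed margin and accuracy. Without a margin, it gives the first for general log-concave densities whose exponent is polynomial in $k$, $1/\epsilon$ and $\log d$ (Corollary 14). For fixed $k$ and $\epsilon$, the bound of Kane et al. remains better in $d$.

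Section 2 identifies the property of a kernel that we need, and Section 3 imposes it by convex constraints. Section 4 shows when these constraints have a solution of small trace. The learning guarantees are proved in Section 5. Section 6 applies them to half-spaces and to balls in an arbitrary metric.

Several ingredients are borrowed. Learning a kernel matrix by semidefinite programming goes back to Lanckriet et al. (2004). Off-diagonal operator bounds are a classical tool for heat kernels (Davies, 1989), and integral formulas like the one in Lemma 2 are standard for operator equations (Bhatia et al., 1983). The induction over formulas in that lemma is the spectral argument of Laplante et al. (2006). The leave-one-out analysis follows Bousquet and Elisseeff (2002).

## 2. Small Formulas and Large Margins

Examples $(x,y)\in X\times\{-1,1\}$ are drawn independently from an unknown distribution, whose marginal on $X$ is $D$. Nothing is assumed about the labels. The learner is given maps $\Psi_1,\dots,\Psi_n:X\to\mathbb R^d$.

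**Definition 1** *A* score *is a function $h(x)=u\cdot\Psi_b(x)-\theta$ with $|u|=1$ and $\theta\in\mathbb R$. A* machine of size $k$ *is a formula $F$ whose $k$ leaves are scores and whose internal nodes are* min *and* max*. It classifies by its sign. We write*
$$\mathrm{opt}_{k,\gamma}=\inf_F\ \Pr\{yF(x)<\gamma\},$$
*where $F$ ranges over the machines of size at most $k$.*

With $n=1$ and $\Psi_1(x)=x$, the scores describe all half-spaces, including those built from the data. With $d=1$ and $\Psi_b(x)=\mathrm{dist}(x,c_b)$, they describe all balls centered at $c_1,\dots,c_n$ and their complements. An SCM is a single minimum or maximum, and a decision list is a nested sequence of them. If $yF(x)\ge\gamma$, the example stays correctly classified when every threshold is moved by less than $\gamma$.

Fix $k\ge1$, $\gamma>0$ and $0<\epsilon<1$. With $\log$ in base 2, put
$$\delta=\frac1{\lceil 24/\epsilon^2\rceil},\qquad q=\lceil\log(k/\delta)\rceil,\qquad \beta=\gamma\delta,\qquad \sigma=\frac{\beta}{50\,q^{3/2}}.\tag{1}$$
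Thus $\epsilon^2/25\le\delta\le\epsilon^2/24$ and $q\ge5$.

Given points $x_1,\dots,x_m$, we equip $\mathbb R^m$ with the inner product $\langle f,f'\rangle=\frac1m\sum_a f_af'_a$. A function is identified with the operator of multiplication by it. Let $\mathrm{ad}_hK=hK-Kh$, so that $\mathrm{ad}_h^qK$ has entries $(h(x_a)-h(x_{a'}))^qK_{aa'}$.

The next lemma says that a matrix which nearly fixes the constant function, and is local along every score, nearly fixes every machine.

**Lemma 2** *Suppose that $0\preceq K\preceq I$, that $\langle1,K1\rangle\ge1-\delta$, and that $\|\mathrm{ad}_h^qK\|\le\beta^q$ for every score $h$. For every machine $F$ of size at most $k$ there is $t\in[-1,1]^m$ such that $t_a=\operatorname{sign}F(x_a)$ whenever $|F(x_a)|\ge\gamma$, and*
$$\|t-Kt\|\le\epsilon/2.$$

**Proof** Fix $\theta$. For a machine $F$, let $A_F$ and $B_F$ be the indicators of $\{F\ge\theta+2\beta\}$ and $\{F\le\theta\}$. For a score $h$, comparing entries gives
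$$A_hKB_h=\int_0^\infty\frac{\lambda^{q-1}}{(q-1)!}\,A_he^{-\lambda(h-\theta)}\,(\mathrm{ad}_h^qK)\,e^{\lambda(h-\theta)}B_h\,d\lambda .$$
The left and right diagonal factors have norms at most $e^{-2\beta\lambda}$ and $1$. Hence $\|A_hKB_h\|\le2^{-q}$.

If $F=\max(F_1,F_2)$, then $A_F\le A_{F_1}+A_{F_2}$ and $B_F=B_{F_1}B_{F_2}$. Therefore
$$\|A_FKB_F\|^2\le\|A_{F_1}KB_{F_1}\|^2+\|A_{F_2}KB_{F_2}\|^2.$$
For a minimum, the same argument applies to the transposes. By induction, $\|A_FKB_F\|\le\sqrt k\,2^{-q}\le\delta$.

The interval $(-\gamma,\gamma)$ contains $1/\delta$ disjoint intervals $(\theta,\theta+2\beta)$. Choose one that contains $F(x_a)$ for at most a fraction $\delta$ of the points. Regard $A=A_F$ and $B=B_F$ as vectors, and put $t=A-B$ and $e=1-A-B$. We have $\|e\|^2\le\delta$, $\langle A,B\rangle=0$ and $\|A\|\|B\|\le1/2$. Consequently
$$\|t-Kt\|^2\le\langle t,(I-K)t\rangle=\langle1-e,(I-K)(1-e)\rangle+4\langle A,KB\rangle\le4\delta+2\delta\le\epsilon^2/4.\qquad■$$

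The identity matrix satisfies these hypotheses, but it only memorizes the sample. To generalize, we need a solution of small trace.

## 3. The Learning Algorithm

Lemma 2 has one constraint for each direction $u$. We replace these constraints by a sum-of-squares certificate.

**Definition 3** *Let $p(u)=\sum_{|\alpha|=j}u^\alpha p_\alpha$ be a homogeneous polynomial in $u\in\mathbb R^d$ whose coefficients are bounded operators between Hilbert spaces. Its* certified norm $[p]$ *is the infimum of the $c\ge0$ for which*
$$c^2|u|^{2j}I-p(u)^*p(u)=s(u)^*s(u)$$
*for some homogeneous operator polynomial $s$ of degree $j$, with any target space.*

**Lemma 4** *The certified norm has the following properties.*

*(a) It is a seminorm in each degree, and $[pp']\le[p][p']$.*

*(b) We have $\sup_{|u|=1}\|p(u)\|\le[p]\le\sum_\alpha\|p_\alpha\|$. In particular, the triangle inequality extends to norm-convergent integrals.*

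*(c) Let $v(u)$ be a homogeneous polynomial of degree $j$ with values in a real Hilbert space and $|v(u)|^2=c^2|u|^{2j}$. Then $M(u)f=f\otimes v(u)$ satisfies $[M]\le c$ and $[M^*]\le c$.*

**Proof** Write $U\sqsubseteq V$ if $V-U$ has the form $s^*s$. A sum of such squares is again a square, by stacking. Note also that $|u|^{2j}=\sum_\alpha\binom j\alpha u^{2\alpha}$.

The triangle inequality follows by optimizing $a>0$ in
$$(p+p')^*(p+p')\sqsubseteq(1+a)p^*p+(1+1/a)p'^*p'.$$
If $p,p'$ have degrees $j,j'$ and certified bounds $c,c'$, then
$$p'^*p^*pp'\sqsubseteq c^2|u|^{2j}p'^*p'\sqsubseteq c^2c'^2|u|^{2j+2j'}I.$$
This proves (a). The first inequality of (b) is immediate. The second follows from (a) and $u^{2\alpha}p_\alpha^*p_\alpha\sqsubseteq\|p_\alpha\|^2|u|^{2j}I$.

In (c) we have $M^*M=c^2|u|^{2j}I$. Lagrange's identity $|v|^2|w|^2-|\langle v,w\rangle|^2=|v\wedge w|^2$ shows that $c^2|u|^{2j}I-MM^*$ is a square. ■

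Write $\mathrm{ad}_b$ for the commutator with $u\cdot\Psi_b$, where $u$ is now a variable. Then $\mathrm{ad}_b^qK=\sum_\alpha u^\alpha C_{b,\alpha}$, and the block row $C_b=(C_{b,\alpha})_\alpha$ is linear in $K$.

**Algorithm BuildKernel**$(x_1,\dots,x_m)$

Minimize $\operatorname{tr}K$ over symmetric matrices $K$ and symmetric block matrices $\Gamma_b=(\Gamma_{b,\alpha\alpha'})$, subject to:

1. $0\preceq K\preceq I$ and $\langle1,K1\rangle\ge1-\delta$.
2. For each $b$: $\ \Gamma_b\succeq C_b^\top C_b$ and $\sum_{\alpha,\alpha'}u^{\alpha+\alpha'}\Gamma_{b,\alpha\alpha'}=\beta^{2q}|u|^{2q}I$ identically in $u$.

Return a feasible $K$ whose trace is within 1 of the minimum.

**Algorithm Predict**

Input: $m-1$ labeled examples and a test point.

1. Insert the test point at a uniformly random position $a$, and run **BuildKernel** on the $m$ unlabeled points.
2. Take vectors $\phi_1,\dots,\phi_m$ with Gram matrix $mK$. Let $H_i(w)=\max(0,1-y_i\,w\cdot\phi_i)$.
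3. Find the soft-margin SVM $w_a$ that minimizes $\frac\epsilon2|w|^2+\frac1m\sum_{i\ne a}H_i(w)$.
4. Clip $w_a\cdot\phi_a$ to $[-1,1]$ and output a random sign with this mean.

Constraint 2 implies $[\mathrm{ad}_b^qK]\le\beta^q$, so every feasible $K$ satisfies the hypotheses of Lemma 2. Conversely, constraint 2 can be met whenever $[\mathrm{ad}_b^qK]<\beta^q$. It suffices to take $\Gamma_b=C_b^\top C_b+\operatorname{Re}(s_\alpha^*s_{\alpha'})_{\alpha,\alpha'}$, with $s$ as in Definition 3.

By Schur complements, **BuildKernel** is a semidefinite program. Its feasible set is bounded, and $K=(1-\delta/2)I$ with diagonal $\Gamma_b$ is strictly feasible. One prediction therefore takes time polynomial in $m$, $n$ and $(d+1)^q$. As usual, we suppress the polynomial dependence on the bit length of the inputs.

## 4. Local Operators

To show that the program has a solution of small trace, we start from an operator on the whole population. This operator is used only in the analysis.

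**Definition 5** *Let $(\Omega,\nu)$ be a probability space on which the input $x\sim D$ is defined. A self-adjoint operator $P$ on $L_2(\nu)$ is* local with $R$ modes *if the following conditions hold.*

*(i) $0\preceq P\preceq I$ and $\langle1,P1\rangle\ge1-\delta/8$.*

*(ii) The spectral subspace of $P$ for $(1/2,1]$ has dimension at most $R$.*

*(iii) $P=1_{\Omega_0}P1_{\Omega_0}$ for a set $\Omega_0$ on which all the $\Psi_b$ are bounded.*

*(iv) $[\mathrm{ad}_b^jP]\le(2\sigma\sqrt j)^j$ for all $b$ and all $j\ge1$.*

In commutators on $L_2(\nu)$ we replace $\Psi_b$ by $1_{\Omega_0}\Psi_b$, so all operators are bounded. The first step is to make the rank finite without losing locality.

**Lemma 6** *If $P$ is local with $R$ modes, there is an operator $0\preceq\kappa\preceq I$ of rank at most $R$, supported on $\Omega_0$, such that $\langle1,\kappa1\rangle\ge1-\delta/2$ and $[\mathrm{ad}_b^q\kappa]<\beta^q$ for all $b$.*

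**Proof** Put $r=q+1$. Let $\Phi$ be the indicator of $[5/8,9/8]$ convolved with $r$ uniform densities on $[-\frac1{8r},\frac1{8r}]$. Then $0\le\Phi\le1$, with $\Phi=0$ on $[0,1/2]$ and $\Phi=1$ on $[3/4,1]$. Take $\kappa=\Phi(P)$. Since $1-\Phi(t)\le4(1-t)$ on $[0,1]$, only the commutator bound needs further proof.

Let $\sigma_0=2\sigma\sqrt q$, so that $[\mathrm{ad}_b^jP]\le\sigma_0^j$ for $1\le j\le q$. Working in the complexified space, Duhamel's formula and the Leibniz rule give
$$\mathrm{ad}_b^{j+1}e^{i\xi P}=i\int_0^\xi\sum_{j_1+j_2+j_3=j}\frac{j!}{j_1!j_2!j_3!}\,(\mathrm{ad}_b^{j_1}e^{isP})(\mathrm{ad}_b^{j_2+1}P)(\mathrm{ad}_b^{j_3}e^{i(\xi-s)P})\,ds.$$
Define polynomials $B_j$ by $\sum_jB_j(\xi)z^j/j!=\exp(\xi(e^z-1))$. Differentiating in $z$ shows that
$$B_{j+1}(\xi)=\int_0^\xi\sum_{j_1+j_2+j_3=j}\frac{j!}{j_1!j_2!j_3!}\,B_{j_1}(s)B_{j_3}(\xi-s)\,ds.$$
By Lemma 4 and induction, $[\mathrm{ad}_b^je^{i\xi P}]\le\sigma_0^jB_j(|\xi|)$ for $j\le q$. The polynomial $B_q(\xi)$ counts the partitions of $q$ elements with weight $\xi$ per block. Each element opens a block or joins one of fewer than $q$ blocks, so $B_q(|\xi|)\le(|\xi|+q)^q$.

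Write $\Phi(t)=\int\varphi(\xi)e^{i\xi t}d\xi$. Then $|\varphi(\xi)|\le\frac1{4\pi}$ and $|\varphi(\xi)|\le\frac1{\pi|\xi|}(8r/|\xi|)^r$. Splitting the integral at $|\xi|=8r$ and using $q\ge5$, we obtain
$$\int|\varphi(\xi)|\,(|\xi|+q)^q\,d\xi\le(2r+1)(9r)^q\le(22q)^q.$$
Hence $[\mathrm{ad}_b^q\kappa]\le(44\,q^{3/2}\sigma)^q<\beta^q$. ■

In high dimension, a sample of moderate size typically contains no close pair of points. Locality in the sense of Lemma 6 nevertheless passes to the sample.

**Lemma 7** *Suppose that a local operator with $R$ modes exists. Let $\eta=\delta^2/100$ and*
$$m\ge m_0(R)\stackrel{\rm def}=\eta^{-4}\big(1+nR(d+1)^q\big)^2.$$
*With probability at least $1-\eta$,* **BuildKernel** *returns a matrix of trace at most $R+1$.*

**Proof** Write the operator of Lemma 6 as $\kappa=\sum_l\lambda_l\,e_l\otimes e_l$, with at most $R$ terms. Let $W$ be the span of $1$ and the functions $\Psi_b^\alpha e_l$ with $|\alpha|\le q$. Its dimension $N$ is at most $1+nR(d+1)^q$. For an orthonormal basis $f_1,\dots,f_N$ of $W$, put $Z=\{\sum_if_i^2\le N/\eta\}$. By Markov's inequality, $\nu(Z)\ge1-\eta$.

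Let $\omega_1,\dots,\omega_m\in\Omega$ underlie the sample. Define $J:W\to\mathbb R^m$ by $(Jf)_a=1_Z(\omega_a)f(\omega_a)$, and extend it by zero on $W^\perp$. The operator $J^*J$ is an average of $m$ independent operators of rank at most one. Its mean $A$ is the compression of $1_Z$ to $W$, and
$$\mathbb E\|J^*J-A\|_{\rm HS}^2\le\frac1m\,\mathbb E\Big[1_Z\Big(\sum_if_i^2\Big)^2\Big]\le\frac{N^2}{\eta m}\le\eta^3 .$$
Thus $\|J^*J-A\|\le\eta$ with probability at least $1-\eta$. On this event $\|J\|^2\le1+\eta$. We show that $K=J\kappa J^*/(1+\eta)$ is then feasible.

Clearly $0\preceq K\preceq I$ and $\operatorname{tr}K\le R$. For $h=u\cdot\Psi_b$ and $j\le q$ we have $J(h^je_l)=h^jJe_l$ almost surely. Expanding the commutator therefore gives
$$\mathrm{ad}_b^qK=J(\mathrm{ad}_b^q\kappa)J^*/(1+\eta),$$
and so $[\mathrm{ad}_b^qK]<\beta^q$.

Finally, $v=J^*1=J^*J1$ is within $\eta$ of $A1$, which is within $\sqrt\eta$ of $1$. Since $\langle v,\kappa v\rangle\ge\langle1,\kappa1\rangle-2\|v-1\|$, we have
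$$\langle1,K1\rangle\ge1-\delta/2-2(\eta+\sqrt\eta)-\eta\ge1-\delta.\qquad■$$

## 5. Performance Guarantees

Let $\mathrm{er}$ be the probability that **Predict** misclassifies a fresh example. The probability is over the training set, the test example and the coins of the algorithm. Our first bound holds for every distribution. As in a compression bound, its complexity term records what training has achieved, but here that term needs no labels.

**Theorem 8** *For every distribution of examples and every $m$,*
$$\mathrm{er}\le\mathrm{opt}_{k,\gamma}+\frac\epsilon2+\mathbb E\min\Big\{1,\frac{\operatorname{tr}K}{2\epsilon m}\Big\}.$$

**Proof** Condition on the sequence of all $m$ labeled examples. The test position $a$ is still uniform, and $K$ does not depend on it. Step 4 errs with probability at most $H_a(w_a)/2$.

Let $\bar w$ minimize $\frac\epsilon2|w|^2+\frac1m\sum_iH_i(w)$. Adding the strong convexity inequalities for this objective and for that of step 3 gives
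$$\epsilon|w_a-\bar w|^2\le\frac{H_a(w_a)-H_a(\bar w)}m\le\frac{|\phi_a|\,|w_a-\bar w|}m .$$
Hence $H_a(w_a)\le H_a(\bar w)+K_{aa}/\epsilon$.

Fix a machine $F$ of size at most $k$, and let $\hat e$ be the fraction of the $m$ examples with $yF(x)<\gamma$. Take $t$ from Lemma 2 and put $w^*=\frac1m\sum_it_i\phi_i$. Then $|w^*|^2=\langle t,Kt\rangle\le1$ and $w^*\cdot\phi_i=(Kt)_i$. Comparing $\bar w$ with $w^*$,
$$\frac1m\sum_iH_i(\bar w)\le\frac\epsilon2+\frac1m\sum_i(1-y_it_i)+\|t-Kt\|\le2\hat e+\epsilon .$$
The conditional error probability is thus at most $\hat e+\epsilon/2+\operatorname{tr}K/(2\epsilon m)$. It is also at most 1. Take expectations, and then the infimum over $F$. ■

Since $\eta\le\epsilon/4$ and $(R+1)/(2\epsilon m_0(R))\le\epsilon/4$, Lemma 7 gives the following corollary.

**Corollary 9** *If a local operator with $R$ modes exists and $m\ge m_0(R)$, then $\mathrm{er}\le\mathrm{opt}_{k,\gamma}+\epsilon$.*

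We now turn to half-spaces, where any good feature space gives rise to a local operator.

**Definition 10** *For a bounded Borel function $\chi$ on $\mathbb R^d$, let $S\chi(x)=\mathbb E\,\chi(x+\sigma g)$, where $g$ is a standard Gaussian vector. The* width $R_D(\sigma,\tau)$ *is the least dimension of a subspace $V\subseteq L_2(D)$ such that $S\chi$ is within distance $\tau$ of $V$ whenever $|\chi|\le1$.*

These functions $S\chi$ are bounded by 1 and are $(1/\sigma)$-Lipschitz. Any space that approximates all such Lipschitz functions will therefore do.

**Theorem 11** *Let the scores be all half-spaces of $\mathbb R^d$, let $D$ be any distribution on $\mathbb R^d$, and let the labels be arbitrary. Put $R=R_D(\sigma,\epsilon/30)$, with $\sigma$ as in (1). For every $m\ge m_0(R)$,*
$$\mathrm{er}\le\mathrm{opt}_{k,\gamma}+\epsilon .$$
*For $m=\lceil m_0(R)\rceil$, the sample size and running time are polynomial in $R$ and $(d+1)^{\log(2k/\epsilon)}$.*

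The proof uses the little Grothendieck theorem (see Pisier, 2012). It states that if $B$ is compact and $T$ is a bounded operator from the real space $C(B)$ to a Hilbert space, then some probability measure $\mu$ on $B$ satisfies $\|T\chi\|^2\le\frac\pi2\|T\|^2\int\chi^2d\mu$ for all $\chi\in C(B)$.

**Proof** By Corollary 9, it suffices to construct a local operator with $R$ modes on $L_2(D)$. Put $\tau=\epsilon/30$, and let $\Pi$ be the projection onto the space $V$ of Definition 10. Let $D'$ be the law of $z=x+\sigma g$. Then $S$ is a contraction from $L_2(D')$ to $L_2(D)$, and $S^*1=1$.

*Removing an exceptional set.* Choose a closed ball $B$ with $D'(B)\ge1-\tau^2/2$. The operator $T\chi=(I-\Pi)S(1_B\chi)$ has norm at most $\tau$ on $C(B)$. Hence, for some probability measure $\mu$ on $B$,
$$\|T\chi\|^2\le\frac\pi2\tau^2\int\chi^2d\mu .$$
This extends to bounded Borel functions, because $C(B)$ is dense in $L_2(B,D'+\mu)$.

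The Hahn decomposition of $\pi\tau^2\mu-D'$ on $B$ gives a set $Y\subseteq B$ on which $\pi\tau^2\mu\le D'$, with $D'(B\setminus Y)\le\pi\tau^2$. Thus $D'(Y)>1-4\tau^2\ge1-\delta/8$. Moreover, as an operator between the $L_2$ spaces,
$$\|(I-\Pi)S1_Y\|^2\le1/2.\tag{2}$$

*The operator.* For a large ball $\Omega_0$, define
$$P=1_{\Omega_0}\,S\,1_Y\,S^*\,1_{\Omega_0}.$$
As $\Omega_0$ grows, $\langle1,P1\rangle$ tends to $D'(Y)$. So conditions (i) and (iii) hold. By (2), $\langle f,Pf\rangle\le\|f\|^2/2$ whenever $1_{\Omega_0}f\perp V$. These $f$ form a subspace of codimension at most $R$, which gives (ii).

*Locality.* Let $\mathcal H$ be the $L_2$ space of the pair $(x,g)$. Let $Q$ be the orthogonal projection of $\mathcal H$ onto the functions of $z$ that vanish outside $Y$. Define $M_j(u):L_2(D)\to\mathcal H$ by
$$M_j(u)f=(u\cdot g)^j\,1_{\Omega_0}(x)f(x).$$
Then $P=M_0^*QM_0$. The projection $Q$ commutes with $e^{i\lambda u\cdot z}$, and $x=z-\sigma g$. Hence
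$$e^{i\lambda u\cdot x}Pe^{-i\lambda u\cdot x}=M_0^*\,e^{-i\lambda\sigma u\cdot g}\,Q\,e^{i\lambda\sigma u\cdot g}\,M_0 .$$
Both sides are smooth in $\lambda$ in operator norm, because $\Omega_0$ is bounded and $g$ is independent of $x$ with finite moments. Differentiating $j$ times at zero gives
$$\mathrm{ad}^j_{u\cdot x}P=\sigma^j\sum_{l=0}^j(-1)^l\binom jl M_l(u)^*\,Q\,M_{j-l}(u).$$
We have $\mathbb E(u\cdot g)^{2l}=(2l-1)!!\,|u|^{2l}$, and $(2l-1)!!\le j^l$ for $l\le j$. By Lemma 4, both $[M_l]$ and $[M_l^*]$ are at most $j^{l/2}$. The certified norm of the right side is therefore at most $(2\sigma\sqrt j)^j$, which is (iv). ■

## 6. Results for Natural Distributions

Let $\omega$ be a finite or infinite sequence of independent standard Gaussians. Write $\Pi_\ell$ for the projection onto Hermite degree at most $\ell$. The noise operator $T_\rho$ multiplies the component of degree $j$ by $\rho^j$. Hypercontractivity (Nelson, 1973) gives $\langle1_A,T_\rho1_A\rangle\le\Pr(A)^{2/(1+\rho)}$ for $0\le\rho\le1$. The next lemma is the reason that the dimension of $\omega$ never enters our bounds.

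**Lemma 12** *Let $E$ be the projection onto the span of the indicators of at most $M$ disjoint events, where $M\ge3$. Then $\operatorname{tr}(E\Pi_\ell E)\le e^2(\ln M)^\ell$.*

**Proof** Put $\rho=1/\ln M$. We have $\Pi_\ell\preceq\rho^{-\ell}T_\rho$. Summing over the events of positive probability and using Hölder's inequality,
$$\operatorname{tr}(ET_\rho E)\le\sum_A\Pr(A)^{1-2\rho/(1+\rho)}\le M^{2\rho}=e^2.\qquad■$$

Call $D$ a *Gaussian image with constant $L$* if it is the law of $G(\omega)\in\mathbb R^d$, where $G$ belongs to the Gaussian Sobolev space $W^{1,2}$ and $\mathbb E\|\nabla G\|_{\rm op}^2\le L^2$. Every $L$-Lipschitz map of a finite-dimensional Gaussian qualifies, however hard it is to compute or invert.

**Lemma 13** *Let $D$ be a Gaussian image with constant $L$, let $0<\tau<1$, and put $\ell=\lfloor L^2/(\sigma\tau)^2\rfloor$. Then*
$$R_D(\sigma,4\tau)\le\big(2d(\ell+1)/\tau\big)^{O(\ell+1)}.$$

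**Proof** The Gaussian Poincaré inequality gives $\mathbb E|x-\mathbb Ex|^2\le dL^2$. So the ball of radius $\sqrt d\,L/\tau$ about the mean has mass at least $1-\tau^2$. Partition it into cells of diameter at most $\sigma\tau$, and let its complement be one more cell. At most $M=2+(1+4\sqrt{d(\ell+1)}/\tau)^d$ cells are needed. Let $E$ be conditional expectation given the cell of $G(\omega)$.

Take $f=(S\chi)\circ G$ with $|\chi|\le1$. Then $\|f-Ef\|^2\le2\tau^2$. Also $\mathbb E|\nabla f|^2\le L^2/\sigma^2$, so the Hermite expansion gives $\|f-\Pi_\ell f\|\le\tau$. Thus $f$ is within $3\tau$ of $E\Pi_\ell f$.

By Lemma 12, $E\Pi_\ell$ has at most $e^2(\ln M)^\ell/\tau^2$ singular values above $\tau$. The corresponding left singular vectors are functions of $x$. Since $\|f\|\le1$, their span is within $\tau$ of $E\Pi_\ell f$. ■

Mikulincer and Shenfeld (2024) prove that the Brownian transport map $G$ onto any compactly supported isotropic log-concave measure on $\mathbb R^d$ satisfies $\mathbb E\|\nabla G\|_{\rm op}^2\le C\log^C(2d)$, for a universal constant $C$. Such measures are therefore Gaussian images with polylogarithmic constant. Put
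$$\Lambda=(1+L/\gamma)^2\,\epsilon^{-6}\log^3(2k/\epsilon).$$

**Corollary 14** *Let the features be half-spaces of $\mathbb R^d$, and let the labels be arbitrary.*

*(a) If $D$ is a mixture of $s$ Gaussian images with constant $L$, then expected error $\mathrm{opt}_{k,\gamma}+\epsilon$ is achieved in time $s^{O(1)}(2d\Lambda)^{O(\Lambda)}$.*

*(b) If $D$ has a log-concave density with covariance at most $2I$, the same holds with $s=1$ and $L=O(\log^C(2d))$.*

*(c) If $D$ has any log-concave density, then expected error within $\epsilon$ of that of the best Boolean function of $k$ half-spaces is achieved in time $\exp(\mathrm{poly}(k,1/\epsilon,\log d))$. No margin is required.*

**Proof** Put $\tau=\epsilon/150$. Then $\ell=O(\Lambda)$ in Lemma 13, and $q=O(\Lambda)$.

(a) Write $D=\sum_jp_jD_j$ and $\pi_j=p_j\,dD_j/dD$. Jensen's inequality gives $|f-\sum_j\pi_jv_j|^2\le\sum_j\pi_j|f-v_j|^2$. So the width of a mixture is at most the sum of the widths of its components. Apply Lemma 13 and Theorem 11.

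(b) Condition $D$ on a ball of mass at least $1-\tau^2$. The result is log-concave and compactly supported, with covariance at most $4I$. It is a 2-Lipschitz affine image of an isotropic measure of the same kind, so Lemma 13 applies to it. Extend the approximating functions by zero outside the ball. Their error under $D$ is at most $\sqrt{17}\,\tau\le\epsilon/30$, and Theorem 11 applies.

(c) An initial sample of size $\mathrm{poly}(d/\epsilon)$ yields, with probability at least $1-\epsilon$, a linear change of variables after which the covariance lies between $I/2$ and $2I$. A log-concave density on the line with variance $v$ is bounded by $v^{-1/2}$. Hence, for $\gamma=\epsilon/(3k)$, a point lies within $\gamma$ of one of $k$ given hyperplanes with probability at most $\epsilon$.

Write the target in disjunctive normal form, using $\min(h,-h)$ for the constant false function. This gives a machine $F$ of size at most $k2^k$. At every point at distance at least $\gamma$ from all the hyperplanes, $F$ has the sign of the target and $|F|\ge\gamma$. Part (b), applied with size $k2^k$, gives excess error at most $3\epsilon$. Now rescale $\epsilon$. ■

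Some polynomial dependence of the exponent on $1/\gamma$, and on $k$ in (c), is unavoidable for statistical query algorithms. Under the standard Gaussian, the parity of the signs of $r$ coordinates is a machine of size $O(r^2)$ with margin error at most $r\gamma$. For $r\le\sqrt d$, learning these parities has statistical query complexity $d^{\Omega(r)}$ (Blum et al., 1994).

We finally return to the original features of the SCM. The metric is now arbitrary, and the learner uses only distances to the centers. The centers may be the points of a separate sample.

**Theorem 15** *Let $(X,\mathrm{dist})$ be a metric space. Let $x=G(\omega)$, where $\omega$ is a standard Gaussian vector of any finite dimension and $G$ is an unknown $L$-Lipschitz map. Fix centers $c_1,\dots,c_n$, and let the features be the balls of all radii about them and their complements. For arbitrary labels, expected error $\mathrm{opt}_{k,\gamma}+\epsilon$ is achieved in time $(2n\Lambda)^{O(\Lambda)}$.*

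**Proof** Here $d=1$, so certified norms are ordinary operator norms. We construct a local operator on Gaussian space.

Each $h_b(\omega)=\mathrm{dist}(G(\omega),c_b)$ is $L$-Lipschitz, and so has variance at most $L^2$. Let $\Omega_0$ be the set on which $|h_b-\mathbb Eh_b|\le4L\sqrt{n/\delta}$ for all $b$. Its probability is at least $1-\delta/16$. Partition it into at most $M=(3+16L\sqrt{n/\delta}/\sigma)^n$ cells, on each of which every $h_b$ varies by at most $\sigma/2$. Let $E$ project onto the span of their indicators, and put
$$P=ET_\rho E,\qquad1-\rho=\frac{\sigma^2}{8L^2+\sigma^2}.$$
Condition (iii) is clear. Two $\rho$-correlated points both lie in $\Omega_0$ with probability at least $1-\delta/8$, which gives (i).

For $\ell=\lceil2/(1-\rho)\rceil=O(\Lambda)$ we have $P\preceq\frac14I+E\Pi_\ell E$. By Lemma 12, condition (ii) holds with $R\le4e^2(\ln M)^\ell=(2n\Lambda)^{O(\Lambda)}$.

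For (iv), draw a standard Gaussian $\zeta$. Given $\zeta$, draw $\omega$ and $\omega'$ independently from $N(\sqrt\rho\,\zeta,(1-\rho)I)$. Resample each of them independently from the standard Gaussian conditioned on its cell, leaving it unchanged if it lies outside $\Omega_0$. The resulting points $\tilde\omega,\tilde\omega'$ are standard Gaussian and are independent given $\zeta$. Let $\Delta=h_b(\tilde\omega)-h_b(\tilde\omega')$ if both lie in $\Omega_0$, and $\Delta=0$ otherwise. For $j\ge1$,
$$\langle f,(\mathrm{ad}_{h_b}^jP)f'\rangle=\mathbb E\big[f(\tilde\omega)f'(\tilde\omega')\Delta^j\big].$$

Given $\zeta$, Gaussian concentration shows that $h_b(\omega)-h_b(\omega')$ is centered and subgaussian with variance proxy $2L^2(1-\rho)\le\sigma^2/4$. Its $2j$-th moment is therefore at most $2\,j!\,(\sigma^2/2)^j\le(\sigma^2j)^j$. Resampling changes the difference by at most $\sigma$. Thus $\mathbb E[\Delta^{2j}\mid\zeta]\le(2\sigma\sqrt j)^{2j}$.

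Apply the Cauchy–Schwarz inequality first given $\zeta$, using conditional independence, and then over $\zeta$. This bounds the bilinear form by $(2\sigma\sqrt j)^j\|f\|\|f'\|$, which is (iv). Corollary 9 completes the proof. ■

## 7. Conclusion and Outlook

Small conjunctions and large margins were originally presented as competing learning principles. On distributions of small width, an SVM can match every small formula that has a margin, provided that its kernel is learned from the data. One kernel serves conjunctions, decision lists and formulas of any depth, under arbitrary label noise. Its trace shows, before any label is seen, whether the sample is large enough.

The results have three limitations. First, they do not give a fast algorithm for every distribution. The width is exponential for well-separated discrete data, such as the uniform distribution on the vertices of the cube. It would be useful to have a notion of locality that permits occasional long jumps.

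Second, the classifier is not sparse, and each prediction solves a large semidefinite program. We do not know whether an accurate SCM can be extracted from the kernel.

Third, for log-concave data the exponent is polylogarithmic in $k$ only when the benchmark has a margin. Whether intersections of half-spaces admit such an exponent without one, as they do under the Gaussian, remains open.
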